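# From One Log-Concave Class to Efficient Cost-Sensitive Learning at Every Cost Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for F-measure optimization by cost-sensitive learning contain an unknown term: the excess risk of the base learner, amplified by the class imbalance. In this article, we control this term with an efficient learner in two models. In the first, one class has a log-concave density and the other is arbitrary. In the second, the features have a log-concave density and the labels are arbitrary. For each fixed $\varepsilon>0$, our algorithm learns a single non-linear score in time $n^{C(\varepsilon)}\zeta^{-c}$, where $n$ is the dimension, $c$ is absolute and $C(\varepsilon)$ is not explicit. With high probability, for every linear classifier, some threshold of the score has at most $1+\varepsilon$ times its false negatives and at most $1+\varepsilon$ times its false positives, up to an additive $\zeta$. This gives an approximation scheme for all cost ratios at once. For fixed $\beta$, it also comes within any fixed distance of the best linear $F_\beta$-measure in time polynomial in the dimension and in the imbalance. In the first model, no efficient learner with a linear output can do the same unless NP $\subseteq$ BPP.

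## 1 Introduction

The F-measure is a standard criterion when positive examples are rare, as in fraud or anomaly detection. It is a ratio of two affine functions of the error rates, so its maximizer also minimizes a weighted error. Several methods exploit this fact. Some tune the threshold of one model (Koyejo et al., 2014; Narasimhan et al., 2015), and others retrain a linear classifier for several costs (Parambath et al., 2014; Bascol et al., 2019).

Bascol et al. (2019) bound the optimal F-measure from the models trained so far. Their bounds contain a term $\Phi\varepsilon_1$, where $\varepsilon_1$ is the excess weighted error of the learner and $\Phi$ can be of order $1/P$, with $P$ the proportion of positives. Since $\varepsilon_1$ cannot be computed, they set it to zero. They then observe violations of the bounds, and suspect that the learner deteriorates when the costs become extreme. They also find that thresholding a single hyperplane is not enough. This leaves a basic question open. *Can an efficient learner keep $\Phi\varepsilon_1$ small, however rare the positives and however unequal the costs?*

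Some assumption is needed, since even weak linear classification is NP-hard in general (Guruswami and Raghavendra, 2009). The known efficient learners can be divided into two groups.

- *Additive methods* use polynomial regression (Kalai et al., 2008) or its one-sided and sandwiching variants (Kanade and Thaler, 2014; Gollakota et al., 2023; Klivans et al., 2025). Their exponent grows with the inverse accuracy. Here the accuracy must be of order $\varepsilon P$, so the imbalance enters the exponent.
- *Multiplicative methods* use localization (Awasthi et al., 2017). Under Gaussian or spherical features, a factor $1+\varepsilon$ is known for homogeneous halfspaces (Daniely, 2015; Diakonikolas et al., 2021a), and recently for general ones (arXiv:2612.46328). Under log-concave features, Zheng (2026) obtains a constant factor with a linear output. These results concern equal costs, and applying them to unequal costs multiplies the factor by the cost ratio. Diakonikolas et al. (2024) treat the limit where false positives are forbidden, for Gaussian features and additive error.

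The multiplicative methods assume that the *whole* feature distribution is regular. In imbalanced problems it is more natural to model the majority class and assume nothing about the rare one. Convex surrogates have been studied in related settings (Owen, 2007; Rigollet and Tong, 2011; Glasserman and Li, 2021), but those analyses do not compete with the error of the best linear classifier.

Our contributions are the following:

- We prove that one log-concave class suffices to compete, in polynomial time, with every linear classifier within a factor $1+\varepsilon$ on *each* type of error, up to a small additive term. To our knowledge, no constant factor was known in this model.
- We prove the same for log-concave features with arbitrary labels. With a non-linear output, this improves the constant factor of Zheng (2026) to $1+\varepsilon$ and extends it to every cost ratio.
- One score serves all costs. Thresholding is therefore enough, provided that the score is not required to be linear.
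- The proof rests on a geometric result. For a log-concave distribution, one can compute a region whose mass is comparable to a prescribed level and which contains almost all the positives of every halfspace of that level.

Section 2 states the bounds. Section 3 proves the geometric result. Section 4 derives the algorithm and shows why its output cannot be linear. Section 5 concludes.

## 2 Theoretical Bounds

### 2.1 Notations

Let $(X,Y)$ be a random example in $\mathbb R^n\times\{0,1\}$, with $n\ge2$. We write
$$\pi(A)=\Pr[X\in A,Y=1],\qquad \nu(A)=\Pr[X\in A,Y=0],\qquad P=\pi(\mathbb R^n).$$
The *error profile* of a function $g:\mathbb R^n\to[0,1]$ is $\boldsymbol e(g)=(e_1(g),e_2(g))$, where
$$e_1(g)=\int(1-g)\,d\pi,\qquad e_2(g)=\int g\,d\nu .$$
These are the proportions of false negatives and false positives. A set is identified with its indicator. The class $\mathcal H$ consists of all open or closed halfspaces, together with $\emptyset$ and $\mathbb R^n$. For $P>0$ and $\beta>0$,
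$$F_\beta(\boldsymbol e)=\frac{(1+\beta^2)(P-e_1)}{(1+\beta^2)P-e_1+e_2},\qquad F_\beta^\star=\sup_{H\in\mathcal H}F_\beta(\boldsymbol e(H)).$$

The learner receives independent examples and is told that one of the following assumptions holds.

**(A)** The measure $\nu$ has a log-concave density, and $\pi$ is arbitrary. The roles of the two classes may be exchanged.

**(B)** The measure $\pi+\nu$ has a log-concave density, and the labels are arbitrary.

No isotropy or margin is assumed.

**Conventions.** We count arithmetic operations on real numbers. Gaussian sampling, eigendecomposition and linear programming are treated as polynomial-time primitives. A quantity is *polynomial* if it is at most $n^C\zeta^{-c}$, where $c$ is absolute and $C$ depends only on the fixed parameters $\varepsilon,\eta,R,\sigma$.

"With high probability" (w.h.p.) means with probability $1-\delta$ for any prescribed $\delta$, at the price of a factor $\delta^{-O(1)}$ in time. Every step uses fresh examples and is stopped if it exceeds its time bound. Our procedures are nested to a bounded depth and make polynomially many calls, so a union bound covers all failures.

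A measure $\mu$ is *accessible* if it is the restriction of $\nu$ or $\pi+\nu$ to a known convex polyhedron. We can then estimate $\mu(K)$, and sample $\mu_K=\mu(\cdot\cap K)/\mu(K)$ by rejection.

### 2.2 Log-concavity properties

Log-concavity is preserved by restriction to a convex set and by surjective affine maps. A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr[|Z|\ge t]\le e^{1-t}$ (Lovász and Vempala, 2007).

We call a log-concave vector $X$ *normalized* if $\operatorname{Cov}X\succeq I/2$ and $\mathbb E XX^\top\preceq2I$. Centering and whitening with polynomially many examples achieves this w.h.p.

Let $\kappa_j$ be the $j$-th cumulant tensor of $X$, that is, the $j$-th derivative of $z\mapsto\log\mathbb Ee^{z\cdot X}$ at $0$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. We use two recent results.

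**Fact 1** (Bizeul et al., 2026). *There is an absolute constant $K_0$ such that, for every isotropic log-concave $X$, every $j\ge2$ and every vector $u$,*
$$|\kappa_j(u,\cdot,\dots,\cdot)|^2\le K_0^{\,j-1}((j-1)!)^2|u|^2 .$$

This estimate is part of their proof of the Kannan–Lovász–Simonovits conjecture. By an affine change of variables, it holds for normalized $X$ with an extra factor $2^j$.

**Fact 2** (Zheng, 2026). *There is an absolute constant $C_0$ such that, under (B) and for $\alpha\in(0,1/2)$, one can find in time $\mathrm{poly}(n,1/\alpha)$ a halfspace $G$ satisfying, w.h.p.,*
$$e_1(G)+e_2(G)\le C_0\inf_{H\in\mathcal H}\big(e_1(H)+e_2(H)\big)+\alpha .$$

Fact 2 is used only under (B). The next lemma is essentially known (see Gollakota et al., 2023).

**Lemma 1.** *For every $\eta\in(0,1)$ there are $k$ and $L$ with the following property. For every log-concave probability measure $\mu$ on $\mathbb R^n$ and every $H\in\mathcal H$, some polynomial $p$ of degree at most $k$ satisfies*
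$$p\ge\mathbf 1_H\ \text{ everywhere},\qquad \int p\,d\mu\le\mu(H)+\eta,\qquad\int p^2d\mu\le L .$$

**Proof.** It suffices to treat a standardized real log-concave variable $Z$ and $H=[t,\infty)$. Take $p=1$ if $t\le-\eta^{-1/2}$, and $p(z)=z^2/t^2$ if $t\ge\eta^{-1/2}$.

The remaining pairs (law, $t$) form a compact set for weak convergence, on which all moments and $\Pr[Z\ge t]$ are continuous. Fix such a pair. The law has no atoms and is determined by its moments. The Chebyshev–Markov–Stieltjes inequalities (Akhiezer, 1965) therefore give a polynomial $p\ge\mathbf 1_{[t-\eta/4,\infty)}$ with
$$\mathbb Ep(Z)\le\Pr[Z\ge t-\eta/4]+\eta/4\le\Pr[Z\ge t]+\eta/2 .$$
The same $p$ works in a neighborhood of the pair. Hence finitely many polynomials suffice. ∎

### 2.3 Bounds on the weighted error and on the F-measure

**Theorem 1.** *There is an absolute constant $c$ such that, for every $\varepsilon\in(0,1)$, there are a constant $C(\varepsilon)$ and an algorithm with the following property. Assume (A) or (B), and let $\zeta\in(0,1/2)$. In time $n^{C(\varepsilon)}\zeta^{-c}$, the algorithm outputs a score $s:\mathbb R^n\to\mathbb R$, which takes finitely many values and can be evaluated within the same time. With probability at least $1-\zeta$, for every $H\in\mathcal H$ there is a threshold $\theta$ such that $h_\theta=\{s\ge\theta\}$ satisfies*
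$$e_1(h_\theta)\le(1+\varepsilon)\,e_1(H)+\zeta\qquad\text{and}\qquad e_2(h_\theta)\le(1+\varepsilon)\,e_2(H)+\zeta .$$

The proof occupies Sections 3 and 4. We first draw the consequences.

**Corollary 1.** *On the same event, for all costs $\boldsymbol a=(a_1,a_2)\in\mathbb R_+^2$,*
$$\min_\theta\,\langle\boldsymbol a,\boldsymbol e(h_\theta)\rangle\le(1+\varepsilon)\inf_{H\in\mathcal H}\langle\boldsymbol a,\boldsymbol e(H)\rangle+(a_1+a_2)\zeta .$$
*If $P>0$, then for all $\beta>0$,*
$$F_\beta^\star\le\max_\theta F_\beta(\boldsymbol e(h_\theta))+(1+\beta^{-2})\Big(\varepsilon(1-F_\beta^\star)+\frac\zeta P\Big).$$

**Proof.** The first claim is immediate. For the second we use the pseudo-linearity of the F-measure (Parambath et al., 2014). With $\boldsymbol a(t)=(1+\beta^2-t,\,t)$, every error profile $\boldsymbol e'$ satisfies
$$\langle\boldsymbol a(t),\boldsymbol e'\rangle-(1+\beta^2)P(1-t)=\big(t-F_\beta(\boldsymbol e')\big)\big((1+\beta^2)P-e_1'+e_2'\big).\tag{1}$$
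Take $H\in\mathcal H$ and $t=F_\beta(\boldsymbol e(H))$. By (1), $\langle\boldsymbol a(t),\boldsymbol e(H)\rangle=(1+\beta^2)P(1-t)$. For $\boldsymbol e'=\boldsymbol e(h_\theta)$ as in Theorem 1, the left side of (1) is therefore at most $(1+\beta^2)(\varepsilon P(1-t)+\zeta)$. The last factor in (1) is at least $\beta^2P$. Divide, and let $t$ tend to $F_\beta^\star$. ∎

The last term of the corollary replaces the unknown $\Phi\varepsilon_1$. With $\zeta=\varepsilon P/2$, it is at most $2(1+\beta^{-2})\varepsilon$, and the time is $n^{C'(\varepsilon)}P^{-c}$. The sets $h_\theta$ are nested, so a validation sample of size $O(\zeta^{-2}\log(1/\zeta))$ estimates all their error profiles within $\zeta$. The threshold can thus be tuned after training, once the costs or $\beta$ are known.

## 3 Geometric Interpretation

Suppose that a halfspace has very small mass under a log-concave measure, but contains a fixed fraction of the positives. Either many positives lie far from the bulk of the measure, or the halfspace is near the bulk and the measure has a very thin tail in that direction. Second moments detect the first situation. For the second, we show that the thin-tail directions can be listed without labels. In both cases we can cut the space by a hyperplane. The two pieces are again log-concave, so the argument can be repeated.

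### 3.1 Directions with a thin tail

**Proposition 1.** *For all $R>0$ and $\sigma\in(0,1)$ there is $\rho>0$ with the following property. From samples of a normalized log-concave $X$, one can compute in polynomial time a list of vectors such that, for each fixed unit vector $w$ with $\Pr[w\cdot X\ge R]\le\rho$, the list contains w.h.p. a vector $v$ with $|v-w|\le\sigma$.*

**Proof.** We move a vector $v$ towards $w$, and write $b=w-v$ for the unknown remainder.

**Step 1: the remainder shows in a cumulant.** We claim that there are $k\ge3$ and $\tau,\rho\in(0,1)$, depending only on $R$ and $\sigma$, with the following property. If $|v|\le2$, $\sigma\le|b|\le1$ and $\Pr[(v+b)\cdot X\ge R]\le\rho$, then
$$|\kappa_j(b^{\otimes r},v^{\otimes(j-r)})|\ge2\tau\quad\text{for some }2\le j\le k,\ \ 1\le r\le j,\ \ (j,r)\ne(2,2).\tag{2}$$

Otherwise, take counterexamples $(X_i,v_i,b_i)$, in any dimensions, with $k=i$ and $\tau=\rho=1/i$. The pairs $(v_i\cdot X_i,\,b_i\cdot X_i)$ have uniformly exponential tails. A subsequence converges, in law and in all moments, to a pair $(V,W)$ whose moment generating function is finite near $0$.

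All joint cumulants involving $W$ vanish, except its mean and its variance, and $\operatorname{Var}W\ge\sigma^2/2$. So $W$ is a non-degenerate Gaussian independent of $V$, and $\Pr[V+W>R]>0$. But weak convergence gives $\Pr[V+W>R]\le\liminf 1/i=0$. This proves the claim.

**Step 2: one move towards $w$.** Suppose that $|v|\le2$, $|b|\le1$ and (2) holds for $(j,r)$. Consider the symmetric tensor of order $r$ obtained by contracting $\kappa_j$ with $v^{\otimes(j-r)}$. Each entry is a fixed polynomial in joint moments of $v\cdot X$ and of coordinates of $X$, of order at most $k$. By Chebyshev's inequality, polynomially many examples give a symmetric estimate $T$ with Frobenius error at most $\tau$, with probability at least $1/2$.

Note that $r\le2$ implies $j>r$. On the event above, Fact 1 therefore gives a constant $L=L(k)\ge1$ such that
$$|T(b^{\otimes r})|\ge\tau,\qquad|T(u,\cdot,\dots,\cdot)|\le L\ \text{ for all unit }u,\qquad|T|\le L\ \text{ if }r\le2 .$$
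Put $\omega=(\tau^3/(128L^3))^{1/2}$. We show how to draw a unit vector $u$ with $u\cdot b\ge\omega$, with probability at least $n^{-C}$.

If $r=1$, take $u=\pm T/|T|$ with a random sign. This works since $\tau/L\ge\omega$.

If $r\ge2$, let $M=T(b^{\otimes(r-2)},\cdot,\cdot)$, so that $|M|\le L$ and $|b^\top Mb|\ge\tau$. We first guess a matrix $\hat M$ with $\|\hat M-M\|\le\tau/4$. For $r=2$, take $\hat M=T$. For $r\ge3$, we use a random contraction, as in tensor decomposition (Ma et al., 2016). Let $\Gamma$ be a standard Gaussian in $(\mathbb R^n)^{\otimes(r-2)}$, and put
$$\hat M=T(\Gamma,\cdot,\cdot)/\lambda,\qquad\lambda=8L\sqrt{2\ln(2n)}/\tau .$$
The matrix $T(\Gamma,\cdot,\cdot)$ is a Gaussian series with variance parameter $\sup_{|u|=1}|T(u,\cdot,\dots,\cdot)|^2\le L^2$. Its expected norm is thus at most $L\sqrt{2\ln(2n)}=\lambda\tau/8$ (Tropp, 2015, Theorem 4.1.1). Hence the symmetric set $E=\{z:\|T(z,\cdot,\cdot)\|\le\lambda\tau/4\}$ has Gaussian measure at least $1/2$.

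Translating a symmetric set by a vector of norm at most $\lambda$ multiplies its Gaussian measure by at least $e^{-\lambda^2/2}$. So $\Gamma\in E+\lambda b^{\otimes(r-2)}$ with probability at least $\frac12(2n)^{-64L^2/\tau^2}$. On this event, $\|\hat M-M\|\le\tau/4$.

Call an eigenvalue of $\hat M$ *large* if its absolute value is at least $\tau/2$. By Weyl's inequality, there are at most $16L^2/\tau^2$ large eigenvalues. We have $|b^\top\hat Mb|\ge3\tau/4$ and $\|\hat M\|\le2L$, and the other eigenvalues contribute at most $\tau/2$. The projection of $b$ on the large eigenvectors therefore has squared norm at least $\tau/(8L)$. One of them satisfies $|u\cdot b|\ge\omega$. We draw $u$ uniformly among the $2n$ signed vectors of an eigenbasis.

**Step 3: the list.** Start from $v=0$ and make $\lceil\omega^{-2}\rceil$ moves. Each move picks $(j,r)$ at random, draws $u$ as in Step 2, and replaces $v$ by $v+\omega u$. Put all iterates in the list.

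If $u\cdot b\ge\omega$, then $|b|^2$ decreases by at least $\omega^2$, so $|b|\le1$ and $|v|\le2$ remain true. By Steps 1 and 2, as long as $|b|\ge\sigma$, the next move succeeds with probability at least $n^{-C}$. A run therefore reaches $|b|<\sigma$ with probability at least $n^{-C'}$. Polynomially many independent runs give the result. ∎

### 3.2 Cutting off positives

For $\eta\in(0,1)$, put $\gamma=\eta/52$ and $\xi=(\gamma/2)^4/3$.

**Proposition 2.** *For every $\eta\in(0,1)$ there are $\rho\in(0,1)$ and a polynomial-time procedure* **Cut** *with the following property. It receives samples of a log-concave probability measure $\mu$ and an explicit probability measure $Q$ with polynomial support. It either fails or returns a halfspace $G$. W.h.p.:*

1. *any returned $G$ satisfies $Q(G)\ge\gamma$ and $\mu(G)\le3\xi$;*
2. *it does not fail if some $H\in\mathcal H$ has $Q(H)\ge\eta$ and $\mu(H)\le\rho$.*

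**Proof.** Change coordinates so that $\mu$ is normalized. We generate a list of directions. For each direction $v\neq0$, we take the smallest closed halfspace $\{v\cdot x\ge t\}$ with $Q$-mass at least $\gamma$, and estimate its $\mu$-mass within $\xi$. We return any halfspace whose estimate is at most $2\xi$. This gives the first claim.

For the second claim, fix $H$ as in the statement. It suffices to list the normal of some $G$ with $Q(G)\ge\gamma$ and $\mu(G)\le\xi$. Let $R=50/(\eta\sqrt\xi)$. The list is the union of the two lists below.

**Case 1: some unit vector $u$ has $Q(|u\cdot x|\ge R)\ge\eta/2$.** We use a form of spectral filtering (Diakonikolas et al., 2016). Let $a=1/(nR^2)$ and start from $\Sigma=aI$. Write $W=\{x:x^\top\Sigma x<1\}$ for the current $\Sigma$. While $Q(W^c)<\eta/4$, and for at most $8n/\eta$ steps, add $a\,yy^\top$ to $\Sigma$, where $y$ is a top unit eigenvector of $\int_Wxx^\top dQ$.

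At each step, $Q(W\cap\{|u\cdot x|\ge R\})\ge\eta/4$, so the top eigenvalue is at least $\eta R^2/4$. Every $x\in W$ has $a|x|^2<1$, so its new value of $x^\top\Sigma x$ is below $2$. The quantity $\int\min(x^\top\Sigma x,2)\,dQ$, which lies in $[0,2]$, thus increases by at least $\eta/(4n)$. It follows that the loop ends with
$$Q(x^\top\Sigma x\ge1)\ge\eta/4,\qquad\operatorname{tr}\Sigma\le\frac9{\eta R^2}.$$

Draw $z\sim\mathcal N(0,\Sigma)$ and let $G=\{z\cdot x\ge1\}$. A standard Gaussian exceeds $1$ with probability more than $0.158$. So $\mathbb E\,Q(G)\ge\eta/26$, and $Q(G)\ge\gamma$ with probability at least $\eta/52$. Also $\mathbb E\,\mu(G)\le2\operatorname{tr}\Sigma$, so $\mu(G)>\xi$ with probability at most $18/(\eta R^2\xi)<\eta/104$. Repeated draws of $z$ give a suitable direction w.h.p.

**Case 2: every unit vector $u$ has $Q(|u\cdot x|\ge R)<\eta/2$.** Choose $\sigma\in(0,1)$ such that $\sqrt2(\sigma R+\sqrt\sigma)+2\sigma\le\xi/2$. Take $\rho\le\xi/2$ small enough for Proposition 1, and use the list given by that proposition.

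Write $H$ as $\{w\cdot x\ge t\}$ or $\{w\cdot x>t\}$, with $|w|=1$. Since $Q(H)\ge\eta$, we have $t<R$. Hence $\mu(w\cdot x\ge R)\le\rho$, and the list contains some $v$ with $|v-w|\le\sigma$.

Let $G=\{v\cdot x\ge t-\sigma R\}$. A point of $H\setminus G$ has $|(v-w)\cdot x|>\sigma R$, so $Q(G)\ge\eta/2\ge\gamma$. The density of $w\cdot X$ is at most $\sqrt2$. With Chebyshev's inequality, this gives
$$\begin{aligned}\mu(G)&\le\mu(H)+\mu\big(t-\sigma R-\sqrt\sigma\le w\cdot x\le t\big)+\mu\big(|(v-w)\cdot x|>\sqrt\sigma\big)\\&\le\rho+\sqrt2(\sigma R+\sqrt\sigma)+2\sigma\le\xi.\qquad\blacksquare\end{aligned}$$

### 3.3 The reachable region

We now locate the positives that halfspaces of mass at most $\alpha$ can reach. The essential point is that the constant $\Lambda$ below depends neither on $\alpha$ nor on $n$.

**Proposition 3.** *For every $\eta\in(0,1)$ there is $\Lambda$ with the following property. Let $\mu$ be an accessible log-concave measure, $Q$ any probability measure that can be sampled in polynomial time, and $\alpha\ge\zeta$. One can compute in polynomial time a partition of $\mathbb R^n$ into convex polyhedra, and a union $U$ of its cells, such that w.h.p.*
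$$\mu(U)\le\Lambda\alpha,\qquad Q(H\setminus U)\le4\eta\quad\text{for all }H\in\mathcal H\text{ with }\mu(H)\le\alpha .$$

**Proof.** If $\alpha\ge1$, take $U=\mathbb R^n$. Otherwise let $\hat Q$ be the empirical measure of $m$ draws from $Q$, with $m$ fixed below. Take $\rho$ from Proposition 2, and put
$$\Lambda_0=\frac1{\eta\rho},\qquad\Lambda=\Lambda_0+2,\qquad q=\eta^4\alpha .$$
Starting from $K=\mathbb R^n$, process each cell $K$ by the first rule that applies.

1. If $\hat Q(K)=0$, discard $K$.
2. Estimate $\mu(K)$ within $\alpha/m$. If the estimate is at most $(\Lambda_0+1)\alpha\hat Q(K)$, add $K$ to $U$.
3. If $\hat Q(K)<q$, discard $K$ as *small*.
4. Run **Cut** on $(\mu_K,\hat Q_K)$. If it fails, discard $K$ as *unreachable*. Otherwise process $K\cap G$ and $K\setminus G$.

Cells added to $U$ have $\mu(K)\le\Lambda\alpha\hat Q(K)$, so $\mu(U)\le\Lambda\alpha$. Cells that reach rule 3 satisfy
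$$\mu(K)\ge\Lambda_0\,\alpha\,\hat Q(K).\tag{3}$$
In particular, cells that reach rule 4 have $\mu(K)\ge\alpha q$, so $\mu_K$ can be sampled in polynomial time.

**Step 1: the size of the tree.** A cut multiplies the product $\hat Q(K)\mu(K)$ by at most $1-\gamma$ in each child. This product is at most $1$ at the root, and at least $\alpha q^2$ in every cell that is cut. The depth is therefore at most $D=1+\gamma^{-1}\ln(1/(\alpha q^2))$. At each depth, at most $1/q$ cells are cut. The tree thus has at most $N=D/q$ cuts, and $N$ does not depend on $m$.

**Step 2: small cells.** We use a potential in the spirit of Kearns and Mansour (1999):
$$\Psi(K)=\hat Q(K)^{1/2}\mu(K)^{1/4}.$$
For every cut,
$$\Psi(K\cap G)+\Psi(K\setminus G)\le\big((3\xi)^{1/4}+\sqrt{1-\gamma}\big)\Psi(K)\le\Psi(K),$$
since $(3\xi)^{1/4}=\gamma/2$. The potentials of the leaves therefore sum to at most $1$. By (3), a small cell has
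$$\Psi(K)\ge\alpha^{1/4}\hat Q(K)^{3/4}\ge(\alpha/q)^{1/4}\hat Q(K)=\hat Q(K)/\eta .$$
So the small cells have total $\hat Q$-mass at most $\eta$.

**Step 3: unreachable cells.** Let $K$ be unreachable and $H\in\mathcal H$. By Proposition 2, either $\hat Q(H\cap K)<\eta\hat Q(K)$ or $\mu(H\cap K)>\rho\mu(K)$. In the second case, (3) gives $\hat Q(K)\le\eta\mu(H\cap K)/\alpha$. In both cases,
$$\hat Q(H\cap K)\le\eta\hat Q(K)+\eta\,\mu(H\cap K)/\alpha .$$
If $\mu(H)\le\alpha$, the sum over the unreachable cells is at most $2\eta$. With Step 2, we obtain $\hat Q(H\setminus U)\le3\eta$.

**Step 4: from $\hat Q$ to $Q$.** The set $H\setminus U$ is computed by a decision tree with at most $N$ halfspace tests and one further halfspace. Such sets form a class of VC dimension $O(nN\log(2N))$. A polynomial $m$ therefore makes $Q$ and $\hat Q$ agree within $\eta$ on all of them, w.h.p. ∎

## 4 A Bound-Achieving Algorithm

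Under (A) we may suppose that $\nu$ is the log-concave class, and we put $\mu=\nu$. Under (B) we put $\mu=\pi+\nu$. In both cases $\mu$ is log-concave and $\nu\le\mu$. For $\alpha\ge\zeta$, define
$$\mathcal H_\alpha=\begin{cases}\{H\in\mathcal H:\ e_2(H)\le\alpha\}&\text{under (A)},\\ \{H\in\mathcal H:\ e_1(H)\le\alpha\text{ and }e_2(H)\le\alpha\}&\text{under (B)}.\end{cases}$$
Throughout this section, $\eta\in(0,1/10)$ is fixed.

### 4.1 A relative bound on false positives

**Proposition 4.** *Given $\alpha\ge\zeta$ and any probability measure $Q$ that can be sampled in polynomial time, one can compute in polynomial time a function $g:\mathbb R^n\to[0,1]$ such that w.h.p.*
$$e_2(g)\le(1+\eta)\alpha,\qquad\int g\,dQ\ge Q(H)-\eta\quad\text{for all }H\in\mathcal H_\alpha .$$
*The time needed to evaluate $g$ is polynomial and does not depend on the sampler for $Q$.*

**Proof.** It suffices to prove both bounds with $4\eta$ in place of $\eta$.

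**Step 1: a partition.** We build a partition into convex cells of three kinds: *0-cells*, *1-cells* and *free cells*. Write $U_0$, $U_1$ and $U$ for their respective unions. We require, for a constant $\Lambda'=\Lambda'(\eta)\geq 1$ and all $H\in\mathcal H_\alpha$,
$$\mu(U)\le\Lambda'\alpha,\qquad Q(H\cap U_0)\le\eta,\qquad\nu(U_1\setminus H)\le\eta\alpha .\tag{4}$$

Under (A), apply Proposition 3 to $(\mu,Q,\alpha)$ with accuracy $\eta/4$. The cells of $U$ are free, and all others are 0-cells.

Under (B), first compute a halfspace $G$ by Fact 2, with accuracy $\min(\alpha,1/4)$. Put $C_1=2C_0+3$. For any $H\in\mathcal H_\alpha$, the total error of $G$ is at most $(2C_0+1)\alpha$, so
$$\mu(G\,\triangle\,H)\le C_1\alpha,\qquad\nu(G)\le C_1\alpha .$$
We partition the two sides of $G$ separately.

- On $G^c$, apply Proposition 3 to the restriction of $\mu$ to $G^c$ and to $Q$, with level $C_1\alpha$ and accuracy $\eta/4$. Intersect the cells with $G^c$. The selected cells are free, and the others are 0-cells. Since $\mu(H\cap G^c)\le C_1\alpha$, the second bound in (4) holds.
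- On $G$, an estimate certifies either $\nu(G)\le\eta\alpha$ or $\nu(G)\ge\eta\alpha/2$. In the first case, make $G$ a single 1-cell. In the second, apply Proposition 3 to the restriction of $\mu$ to $G$ and to $\nu_G$, with level $C_1\alpha$ and accuracy $\eta/(4C_1)$. Intersect the cells with $G$. The selected cells are free, and the others are 1-cells. The halfspace $H^c$ has $\mu(H^c\cap G)\le C_1\alpha$, so $\nu(U_1\setminus H)\le\eta\nu(G)/C_1\le\eta\alpha$.

In both models, the first bound in (4) follows from Proposition 3.

**Step 2: a linear program.** Take $k$ and $L$ from Lemma 1 with accuracy $\eta/\Lambda'$. Let $\mathcal F$ be the affine space of functions that equal $0$ on $U_0$, $1$ on $U_1$, and a polynomial of degree at most $k$ on each free cell. With fresh empirical measures $\hat Q$ and $\hat\nu$, solve the linear program
$$\max_{f\in\mathcal F}\int\min(f,1)\,d\hat Q\qquad\text{subject to}\qquad\int\max(f,0)\,d\hat\nu\le(1+3\eta)\alpha .$$
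Return $g=\min(1,\max(f,0))$, or $g=0$ if the program is infeasible.

The partition is fixed before these samples are drawn, so the clipped functions form a class of polynomial pseudo-dimension. With polynomial samples, their integrals against $\hat\nu$ and $\hat Q$ are uniformly accurate within $\eta\alpha$ and $\eta$ respectively. This gives $e_2(g)\le(1+4\eta)\alpha$.

**Step 3: a good feasible point.** Suppose that $\mathcal H_\alpha\ne\emptyset$, and fix $H\in\mathcal H_\alpha$ whose $Q$-mass is within $\eta$ of the supremum. Define $f^\star\in\mathcal F$ on each free cell $K$ as the polynomial that Lemma 1 gives for $(\mu_K,H)$. If $\mu(K)=0$, take the constant $1$.

Then $f^\star\ge0$ everywhere, and $f^\star\ge\mathbf 1_H$ outside $U_0$. Using $\nu\le\mu$ and (4),
$$\int f^\star d\nu\le\nu(H)+\nu(U_1\setminus H)+\int_U(f^\star-\mathbf 1_H)\,d\mu\le(1+2\eta)\alpha .$$
Since $\int(f^\star)^2d\nu\le L+1$, Chebyshev's inequality shows that $f^\star$ is feasible w.h.p.

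By (4), $\int\min(f^\star,1)\,dQ\ge Q(H)-\eta$. We lose $\eta$ in passing to $\hat Q$, and $\eta$ in returning to $Q$ for the function $g\ge\min(f,1)$. Hence $\int g\,dQ\ge Q(H)-3\eta$, and the choice of $H$ costs one more $\eta$. ∎

### 4.2 A relative bound on both errors

Proposition 4 assumes nothing about $Q$, so the positives can be reweighted freely. We use this to make the second guarantee multiplicative as well. Boosting was used for a similar purpose by Feldman (2010). Our weights follow online gradient ascent (Zinkevich, 2003).

**Proposition 5.** *Given $\alpha\ge\zeta$, one can compute in polynomial time a function $g:\mathbb R^n\to[0,1]$, with values in a fixed set of at most $1+1/\eta$ numbers, such that w.h.p.*
$$e_2(g)\le\frac{1+\eta}{1-2\eta}\,\alpha,\qquad e_1(g)\le\frac{e_1(H)+3\zeta}{1-2\eta}\quad\text{for all }H\in\mathcal H_\alpha .$$

**Proof.** Let $T=\lceil\zeta^{-2}\rceil$ and $w_1\equiv1$. In round $t=1,\dots,T$, an estimate certifies either $\int w_t\,d\pi\le2\zeta$ or $\int w_t\,d\pi\ge\zeta$. In the first case, put $g_t=0$. In the second, obtain $g_t$ from Proposition 4 with $Q$ proportional to $w_t\pi$, sampled by rejection. Then put
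$$r_t=1-\eta-g_t,\qquad w_{t+1}=\min\big(1,\max(0,\,w_t+r_t/\sqrt T)\big).$$
In both cases, every $H\in\mathcal H_\alpha$ satisfies
$$\int w_tr_t\,d\pi\le\int_{H^c}w_t\,d\pi+2\zeta\le e_1(H)+2\zeta .\tag{5}$$

At each point $x$, and for $u\in\{0,1\}$,
$$(w_{t+1}-u)^2\le(w_t-u)^2+\frac{2r_t(w_t-u)}{\sqrt T}+\frac1T .$$
Summing over $t$ gives $\sum_tr_t(u-w_t)\le\sqrt T$. With $\bar g=\frac1T\sum_tg_t$, this means
$$(1-\eta-\bar g)_+\le\frac1T\sum_tw_tr_t+\zeta .$$
Integrating and using (5), we get $\int(1-\eta-\bar g)_+\,d\pi\le e_1(H)+3\zeta$.

Finally, let
$$g=\min\Big(1,\ \frac{\eta\lfloor\bar g/\eta\rfloor}{1-2\eta}\Big).$$
Then $g\le\bar g/(1-2\eta)$ and $1-g\le(1-\eta-\bar g)_+/(1-2\eta)$. Since $e_2(\bar g)\le(1+\eta)\alpha$, both claims follow. ∎

### 4.3 One score for all costs

It remains to merge the classifiers obtained at the different levels. A single predictor that serves many losses is known as an omnipredictor (Gopalan et al., 2022). Gibbs and Tibshirani (2025) build one from cost-sensitive classifiers, with additive error. Here the classical Neyman–Pearson lemma suffices.

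**Proof of Theorem 1.**

**Step 1: a grid of levels.** Let $\alpha_j=\zeta(1+\eta)^j$ for $0\le j\le J$, where $J$ is the first index with $\alpha_J\ge1$. Compute $g_j$ by Proposition 5 at level $\alpha_j$. Choose the least integer $\ell$ with $(1+\eta)^{-\ell}\le\eta$, and put
$$\tilde g_j=\max(g_j,\ g_{j-\ell},\ g_{j-2\ell},\dots).$$
Then $e_1(\tilde g_j)\le e_1(g_j)$, and a geometric sum gives
$$e_2(\tilde g_j)\le\frac{1+\eta}{(1-\eta)(1-2\eta)}\,\alpha_j .$$

Let $H\in\mathcal H$, and let $j$ be the first index with $\alpha_j\ge e_2(H)$, so that $\alpha_j\le(1+\eta)e_2(H)+\zeta$. Under (A) we have $H\in\mathcal H_{\alpha_j}$. Under (B) the same holds if $e_1(H)\le e_2(H)$. In these cases $g=\tilde g_j$ satisfies
$$e_i(g)\le(1+O(\eta))\,e_i(H)+O(\zeta),\qquad i=1,2,\tag{6}$$
with absolute implied constants.

Under (B), we repeat the construction with the labels exchanged, and replace each resulting function $g$ by $1-g$. This second family gives (6) when $e_1(H)>e_2(H)$.

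**Step 2: few cells.** Partition $\mathbb R^n$ according to the values of all these functions. At a given point, the sequence $(\tilde g_j)_j$ consists of $\ell$ monotone subsequences, each with at most $1+1/\eta$ possible values. The number of cells is therefore at most
$$(J+2)^{2\ell(1+1/\eta)}\le C(\eta)/\zeta,$$
because $J=O(\eta^{-1}\log(1/\zeta))$.

The measure $\nu$ has a density. Using sample quantiles of the first coordinate, we can thus refine the partition by $O(1/\zeta)$ slabs, so that each cell has $\nu$-mass at most $\zeta$.

**Step 3: the score.** Estimate the $\pi$- and $\nu$-masses of the cells with total absolute error at most $\zeta$. Order the cells by placing first those with $\hat\nu=0$, and then the others by decreasing ratio $\hat\pi/\hat\nu$. The score $s(x)$ is minus the rank of the cell of $x$.

Let $g$ be any $[0,1]$-valued function that is constant on cells. Let $A$ be the shortest initial segment of cells that contains all those with $\hat\nu=0$ and satisfies $\hat\nu(A)\ge\int g\,d\hat\nu$. The Neyman–Pearson lemma gives $\hat\pi(A)\ge\int g\,d\hat\pi$. By minimality, $\hat\nu(A)\le\int g\,d\hat\nu+2\zeta$. Hence
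$$e_1(A)\le e_1(g)+2\zeta,\qquad e_2(A)\le e_2(g)+4\zeta .$$
The set $A$ has the form $\{s\ge\theta\}$. Combine these bounds with (6), take $\eta$ to be a small constant multiple of $\varepsilon$, and rescale $\zeta$. Every step takes polynomial time. ∎

### 4.4 Why the output is not a hyperplane

Under (A), retraining a linear model cannot replace the non-linear score, even for Gaussian negatives. This follows directly from a theorem of Guruswami and Raghavendra (2009): for every $\delta>0$, given points of $\{-1,1\}^d$ with labels $\pm1$, it is NP-hard to distinguish whether some halfspace classifies a fraction $1-\delta$ correctly, or none classifies more than $1/2+\delta$ correctly.

**Proposition 6.** *Let $P=1/3$, let the negatives be standard Gaussian, and let the positives be uniform on a given finite list of rational points. For every $\delta\in(0,1/6)$, it is NP-hard to distinguish $F_1^\star\ge1-\delta$ from $F_1^\star\le2/3+\delta$.*

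**Proof.** From labeled points $(z_i,y_i)$, form the positives $x_i=\lambda y_i(z_i,1)$, where $\lambda>0$ is chosen below.

In the first case, some unit vector $w$ has $y_i\,w\cdot(z_i,1)>0$ for a fraction $1-\delta$ of the indices. By standard bounds for linear programs, $w$ can be chosen so that these values are at least $2^{-\mathrm{poly}(d)}$. Take $t$ such that the Gaussian tail beyond $t$ is at most $\delta/2$. For a suitable $\lambda=2^{\mathrm{poly}(d)}$, the halfspace $\{w\cdot x\ge t\}$ has $e_1\le\delta P$ and $e_2\le\delta P$. So its $F_1$-measure is at least $1-\delta$.

In the second case, a halfspace of Gaussian mass at least $1/2$ has $e_2\ge1/3$, and hence $F_1\le2/3$. Any other non-empty halfspace is contained in some set $\{w\cdot x>0\}$. Its recall is then at most $1/2+\delta$, and so $F_1\le2/3+\delta$. ∎

The F-measure of a given halfspace is easy to estimate on these instances. Unless NP $\subseteq$ BPP, no polynomial-time learner with a linear output can therefore satisfy Corollary 1 under (A) for small $\varepsilon$ and $\zeta$.

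## 5 Conclusion

We have shown that neither class imbalance nor extreme costs prevent efficient learning, as soon as one class, or the feature distribution, is log-concave. For fixed $\varepsilon$, a single score competes with every linear classifier within a factor $1+\varepsilon$ on each type of error, up to an additive $\zeta$, in time polynomial in $n$ and $1/\zeta$. The unknown excess risk in cost-sensitive F-measure bounds is thereby replaced by a term that the user chooses.

The result is theoretical, and we report no experiments. The exponent $C(\varepsilon)$ comes from compactness arguments and is not explicit. Some growth as $\varepsilon\to0$ is unavoidable for statistical query algorithms, already for Gaussian features and equal costs (Diakonikolas et al., 2021b). The guarantee is relative to the errors and not to the recall, so the $F_\beta$ bound weakens as $\beta\to0$. Natural next questions are to find the optimal exponent, to decide whether the output can be linear under (B) for all cost ratios, and to treat the multi-class F-measure.

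## References

Akhiezer, N. I. (1965). *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver & Boyd.

arXiv:2612.46328. A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. Preprint.

Awasthi, P., Balcan, M.-F., and Long, P. M. (2017). The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*.

Bascol, K., Emonet, R., Fromont, E., Habrard, A., Metzler, G., and Sebban, M. (2019). From cost-sensitive classification to tight F-measure bounds. In *AISTATS*.

Bizeul, P., Klartag, B., and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Daniely, A. (2015). A PTAS for agnostically learning halfspaces. In *COLT*.

Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A., and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. In *FOCS*.

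Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C., and Zarifis, N. (2021a). Agnostic proper learning of halfspaces under Gaussian marginals. In *COLT*.

Diakonikolas, I., Kane, D. M., Pittas, T., and Zarifis, N. (2021b). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *COLT*.

Diakonikolas, I., Ren, L., and Zarifis, N. (2024). Reliable learning of halfspaces under Gaussian marginals. In *NeurIPS*.

Feldman, V. (2010). Distribution-specific agnostic boosting. In *ICS*.

Gibbs, I. and Tibshirani, R. J. (2025). Sample-efficient omniprediction for proper losses. Preprint.

Glasserman, P. and Li, M. (2021). Linear classifiers under infinite imbalance. arXiv:2106.05797.

Gollakota, A., Klivans, A. R., and Kothari, P. K. (2023). A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In *STOC*.

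Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V., and Wieder, U. (2022). Omnipredictors. In *ITCS*.

Guruswami, V. and Raghavendra, P. (2009). Hardness of learning halfspaces with noise. *SIAM Journal on Computing*.

Kalai, A. T., Klivans, A. R., Mansour, Y., and Servedio, R. A. (2008). Agnostically learning halfspaces. *SIAM Journal on Computing*.

Kanade, V. and Thaler, J. (2014). Distribution-independent reliable learning. In *COLT*.

Kearns, M. and Mansour, Y. (1999). On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*.

Klivans, A. R., Stavropoulos, K., Tian, K., and Vasilyan, A. (2025). The power of iterative filtering for supervised learning with (heavy) contamination. In *NeurIPS*.

Koyejo, O., Natarajan, N., Ravikumar, P., and Dhillon, I. S. (2014). Consistent binary classification with generalized performance metrics. In *NIPS*.

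Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.

Ma, T., Shi, J., and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. In *FOCS*.

Narasimhan, H., Ramaswamy, H., Saha, A., and Agarwal, S. (2015). Consistent multiclass algorithms for complex performance measures. In *ICML*.

Owen, A. B. (2007). Infinitely imbalanced logistic regression. *JMLR*.

Parambath, S. P., Usunier, N., and Grandvalet, Y. (2014). Optimizing F-measures by cost-sensitive classification. In *NIPS*.

Rigollet, P. and Tong, X. (2011). Neyman–Pearson classification, convexity and stochastic constraints. *JMLR*.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*.

Zheng, Z. (2026). Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.

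Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
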